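# Optimal Approachability Rates for Arbitrary Sets in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in a finite game with vector payoffs and partial monitoring, every approachable closed set can be approached at rate $n^{-1/3}$. The rate improves to $n^{-1/2}$ when the signals do not depend on the learner's action. Both exponents are optimal, and the constants do not depend on the set. These rates were previously known only for polytopes, while we do not even assume convexity. The algorithm uses exploration by optimisation to track a deterministic game in which the signal distributions are announced in advance.

## 1 Introduction

In Blackwell's approachability problem, a learner tries to steer an average of vector payoffs towards a target set. Under partial monitoring it must do so without seeing the payoffs.

Let $[k]=\{1,\dots,k\}$ and let $|\cdot|$ be the Euclidean norm. A game consists of a known payoff function $g:[k]\times[d]\to\mathbb R^m$ with $|g(a,x)|\le1$ and known distributions $\Phi(\cdot\mid a,x)$ on a finite set $\Sigma$. In round $t$ the adversary picks an outcome $x_t\in[d]$, which may depend on all earlier rounds. The learner simultaneously picks $A_t\in[k]$ and sees only a signal $\sigma_t\sim\Phi(\cdot\mid A_t,x_t)$. For a non-empty closed target $\mathcal C\subseteq\mathbb R^m$, define
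$$
\bar g_n=\frac1n\sum_{t=1}^n g(A_t,x_t),\qquad \Delta_n=\operatorname{dist}(\bar g_n,\mathcal C),\qquad \Delta_n^*=\inf_\pi\sup_{(x_t)}\mathbb E[\Delta_n],
$$
where $\pi$ ranges over policies and $(x_t)$ over fixed sequences.

The target is *approachable* if a single policy achieves $\sup_{(x_t)}\mathbb E[\Delta_n]\to0$. This is the least demanding of the usual definitions. With full monitoring, every approachable set can be approached at rate $n^{-1/2}$. We prove the counterpart for partial monitoring.

**Theorem 1.** *Let $\beta$ and $\tau$ be the constants defined in Section 2, which depend only on $\Phi$, and let $\kappa=(\beta+3)^2k^2m$.*

*(a) If $\mathcal C$ is approachable, then there is a policy such that, for every adversary and every $n$,*
$$
\mathbb E\Big[\sup_{N\ge n}\Delta_N\Big]\le 544\,(\kappa/n)^{1/3}.\tag{1}
$$

*(b) Suppose also that every action is revealing in the sense of Section 2, as holds when the signals do not depend on the action. Then the right-hand side of (1) can be replaced by $434(\beta\tau+2)\sqrt{m/n}$.*

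*(c) If approachability is weakened to $\liminf_n\Delta^*_n=0$, then the bounds in (a) and (b) still hold for $\Delta_n^*$.*

In particular, (1) gives almost sure convergence, uniformly over adversaries. Neither exponent can be improved. We also show that every exponent in $[1/3,1/2)$ is the exact rate of some convex target in one fixed game.

| Target | Previously known | This paper |
|---|---|---|
| Polytope | $n^{-1/3}$, constant depends on the polytope | $n^{-1/3}$, uniform constant |
| Closed and convex | exponent deteriorates with the size of the game | $n^{-1/3}$ |
| Closed | a characterisation, but no dimension-free exponent | $n^{-1/3}$ |

*Table 1: Rates for approachable targets under general signals.*

**Related work.** Under full monitoring, Blackwell [1956] gave a sufficient condition for approachability at rate $n^{-1/2}$. Hou [1971] and Spinat [2002] proved that every approachable closed set contains a set satisfying that condition.

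Regret under partial monitoring was first studied by Rustichini [1999], and the $n^{-1/3}$ lower bound is due to Cesa-Bianchi et al. [2006]. Perchet [2011] characterised the approachable convex sets. His strategy uses calibration, and its exponent depends on the size of the game.

Mannor et al. [2014] obtained the rate $n^{-1/5}$ for polytopes, and for convex targets in games with an extra piecewise linear structure. The closest result to ours is by Kwon and Perchet [2017], who proved the optimal rates $n^{-1/3}$ and $n^{-1/2}$ for polytopes. Their construction and constants depend on the polytope, so approximating a curved target does not preserve the rate.

For non-convex targets, Perchet and Quincampoix [2015, 2019] studied approachability and its known-horizon version through games in Wasserstein space. As far as we know, the optimal rate was open both for general convex targets and for non-convex ones.

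**Approach.** We first show that any approachable set admits a deterministic rule that keeps the average payoff *exactly* in the target, provided the signal distributions are announced before each round. The learner feeds this rule with its own forecasts. It then has to keep the true payoff close to the set of payoffs consistent with those forecasts. That set is convex even when the target is not.

For this tracking problem we use exploration by optimisation [Lattimore and Szepesvári, 2020]. Exponential weights runs over directions in payoff space. In each round a convex program jointly selects the sampling distribution and a biased estimator, and the minimax theorem bounds its value. Lattimore [2022] applied this method to Rustichini's regret. Here the sampling distribution also ranges over forecasts.

Several other ingredients have precedents. Tracking a simulated play appears in differential games [Krasovskii and Subbotin, 1988] and in response-based approachability with full monitoring [Bernstein and Shimkin, 2015]. Vieille [1992] and As Soulaimani et al. [2009] related approachability to deterministic games. Choosing forecasts to defeat a weighted family of tests is the idea of defensive forecasting [Vovk et al., 2005].

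## 2 Notation and concepts

Let $\mathcal P$ and $\mathcal D$ be the sets of distributions on $[k]$ and $[d]$, and extend $g$ bilinearly to $\mathcal P\times\mathcal D$. Sums of sets are Minkowski sums, and inequalities between vectors are coordinate-wise. The operator norm induced by the maximum norm is $\|\cdot\|_{\infty\to\infty}$.

**Flags.** View $\Phi$ as a matrix with rows $(a,\sigma)$ and columns $x$, and let $\Phi_a$ be the block of rows belonging to action $a$. The *flag* of $\nu\in\mathcal D$ is $\Phi\nu$, which lists the signal distributions of all actions. Let $\mathcal F=\Phi\mathcal D$. The payoffs consistent with $p\in\mathcal P$ and $\varphi\in\mathcal F$ form the compact convex set
$$
K(p,\varphi)=\{g(p,\nu):\nu\in\mathcal D,\ \Phi\nu=\varphi\}.
$$

An action $a$ is *revealing* if its signal distribution determines the flag, meaning that $\Phi=T_a\Phi_a$ for some matrix $T_a$. Fix these matrices and let $\tau$ be the largest value of $\|T_a^\top\|_{\infty\to\infty}$ over revealing actions.

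**Response rules.** A *rule* $\rho$ maps each non-empty finite sequence of flags to an element of $\mathcal P$. No regularity is assumed. The rule is *safe at time $n$* if
$$
\frac1n\sum_{t=1}^nK\big(\rho(\varphi_1,\dots,\varphi_t),\varphi_t\big)\subseteq\mathcal C\qquad\text{for all }\varphi_1,\dots,\varphi_n\in\mathcal F.
$$

**Lemma 2.** *If $\mathcal C$ is approachable, then some rule is safe at all times. If $\liminf_N\Delta^*_N=0$, then for each $n$ some rule is safe at time $n$.*

*Proof.* For a sequence $\boldsymbol\nu=(\nu_1,\dots,\nu_n)$ in $\mathcal D$, let
$$
e(\rho,\boldsymbol\nu)=\operatorname{dist}\Big(\frac1n\sum_{t=1}^ng\big(\rho(\Phi\nu_1,\dots,\Phi\nu_t),\nu_t\big),\ \mathcal C\Big).
$$
A rule is safe at time $n$ exactly when this vanishes for all sequences of length $n$. The space of rules is a product of copies of $\mathcal P$ and hence compact, and each $e(\cdot,\boldsymbol\nu)$ is continuous. By the finite intersection property, it suffices to find a rule making $e$ arbitrarily small on any given finite collection of sequences.

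Take a policy with $\delta_N:=\sup_{(x_t)}\mathbb E[\Delta_N]\to0$ and fix a block length $M$. Let the seed $U$ consist of the policy's internal randomness and one independent uniform variable per round. Given $\varphi_1,\dots,\varphi_t$, use $U$ to simulate the policy for $t$ blocks of $M$ rounds. In block $j$, draw each signal from the distribution that $\varphi_j$ assigns to the chosen action. Let $\rho_U(\varphi_1,\dots,\varphi_t)$ be the empirical distribution of the actions in block $t$. Each value of $U$ defines a rule.

Fix $\boldsymbol\nu$ of length $n$. Consider the real game with independent outcomes that have law $\nu_j$ throughout block $j$. Its actions and signals have the same joint law as in the simulation with $\varphi_j=\Phi\nu_j$. If $\hat p_j$ is the empirical action distribution in block $j$, then
$$
\bar g_{nM}-\frac1n\sum_{j=1}^ng(\hat p_j,\nu_j)=\frac1{nM}\sum_{j=1}^n\ \sum_{s\text{ in block }j}\big(g(A_s,x_s)-g(A_s,\nu_j)\big).
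$$
The summands are martingale differences with second moment at most one. Therefore
$$
\mathbb E[e(\rho_U,\boldsymbol\nu)]\le\delta_{nM}+M^{-1/2}.\tag{2}
$$
Sum (2) over the finite collection and let $M\to\infty$. The expected sum tends to zero, so some choice of $M$ and $U$ makes every term as small as required.

For the second claim, fix $n$ and consider only sequences of that length. Take $N\to\infty$ along a subsequence with $\Delta^*_N\to0$. Use a policy whose worst-case error at time $N$ is at most $\Delta_N^*+1/N$, and set $M=\lfloor N/n\rfloor$. Since $|\bar g_N-\bar g_{nM}|\le2n/N$, inequality (2) holds with $\Delta_N^*+(2n+1)/N$ in place of $\delta_{nM}$. The rest is unchanged. ∎

For convex $\mathcal C$, safety at time one is the condition of Perchet [2011]. Responding to the latest flag alone is then safe at all times.

**Estimation.** Payoffs need not have unbiased estimators. We use estimators whose mean is never too small, and which match the largest consistent payoff at one chosen flag.

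Let $W$ be the column space of $\Phi$. Call $B\subseteq[d]$ a *basis* if the columns it indexes form a basis of $W$. For $c\in\mathbb R^d$, let $M_Bc$ be the unique $\lambda\in W$ with $(\Phi^\top\lambda)_x=c_x$ for all $x\in B$. Define
$$
\beta=\max_B\|M_B\|_{\infty\to\infty}.
$$
The next lemma is a form of the basis decomposition theorem of Walkup and Wets [1969]. Related piecewise linearity is used by Mannor et al. [2014] and Kwon and Perchet [2017]. Appendix A contains a proof.

**Lemma 3.** *For every $\varphi\in\mathcal F$ there is a map $\lambda_\varphi:\mathbb R^d\to\mathbb R^{[k]\times\Sigma}$ such that, for all $c,c'$:*

*(a) $\Phi^\top\lambda_\varphi(c)\ge c$;*

*(b) $\langle\lambda_\varphi(c),\varphi\rangle=\max\{\langle c,\nu\rangle:\nu\in\mathcal D,\ \Phi\nu=\varphi\}$;*

*(c) $\lambda_\varphi(0)=0$ and $\|\lambda_\varphi(c)-\lambda_\varphi(c')\|_\infty\le\beta\|c-c'\|_\infty$.*

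**Chained exponential weights.** Ordinary exponential weights on a net of directions would lose a logarithmic factor. Part (c) of Lemma 3 lets us avoid this by chaining [Cesa-Bianchi and Lugosi, 1999, Gaillard and Gerchinovitz, 2015].

Fix a horizon $n$ and let $L=\max\{1,\lceil\log_2n\rceil\}$. Let $S$ be a $1/2$-net of the unit ball of $\mathbb R^m$, contained in that ball, with at most $5^m$ points. Set
$$
\Theta=\Big\{\sum_{l=1}^L2^{-l}s_l:\ s_1,\dots,s_L\in S\Big\}.
$$
The set $\Theta$ lies in the unit ball. Approximating successive residuals by points of $S$ shows that every vector of norm at most $1/2$ is within $2^{-L-1}$ of $\Theta$. For $z:\Theta\to\mathbb R$, let $\|z\|$ be the larger of $\max_\theta|z(\theta)|$ and the Lipschitz constant of $z$.

Given $h:\Theta\to\mathbb R$ and $\eta>0$, put $h_L(s_1,\dots,s_L)=h(\sum_l2^{-l}s_l)$ and recursively
$$
h_{l-1}(s_1,\dots,s_{l-1})=\frac1{2^l\eta}\log\Big(\frac1{|S|}\sum_{s\in S}\exp\big(2^l\eta\,h_l(s_1,\dots,s_{l-1},s)\big)\Big).
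$$
Let $\Psi_\eta(h)=h_0$. By the chain rule, $\nabla\Psi_\eta(h)$ is a distribution on $\Theta$. The following bound is proved in Appendix B.

**Lemma 4.** *Let $(\mathcal H_t)$ be a filtration, let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$, and let $z_t:\Theta\to\mathbb R$ be $\mathcal H_{t+1}$-measurable. Given $V>0$ and $b\ge0$, set $\eta=\sqrt{m/(Vn)}$ and $Q_t=\nabla\Psi_\eta(\sum_{s<t}z_s)$. If $\mathbb E_t\|z_t\|^2\le V$ and $\mathbb E_t\langle Q_t,z_t\rangle\le b$ for all $t\le n$, then*
$$
\mathbb E\Big[\max_{N\le n}\max_{\theta\in\Theta}\sum_{t=1}^Nz_t(\theta)\Big]\le nb+6\sqrt{mVn}.
$$

## 3 Exploration by optimisation

A small example shows why the estimator should change from round to round. There is one action, and three outcomes with payoffs $0,1,0$. The signal is a coin that lands heads with probability $0$, $1/2$ or $1$ respectively. When heads has overall probability $s$, the largest consistent payoff is $\min\{2s,2-2s\}$.

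The estimators $2\cdot\mathbb 1(\text{heads})$ and $2\cdot\mathbb 1(\text{tails})$ both have mean at least the true payoff. The first matches the largest consistent payoff when $s\le1/2$, and the second when $s\ge1/2$. No such estimator matches it at both $s=0$ and $s=1$. The learner must choose before seeing the signal, so it randomises over forecasts of the flag.

**Optimisation problem.** Let $\mathcal F_n\subseteq\mathcal F$ be a finite set such that every flag is within $\ell_1$-distance $1/(\beta n)$ of $\mathcal F_n$. The inputs to the problem are a distribution $q$ on $\Theta$, a map $r:\mathcal F_n\to\mathcal P$ and a budget $V\ge4$. Write
$$
u_\varphi(\theta)=\max_{y\in K(r(\varphi),\varphi)}\langle\theta,y\rangle.
$$
The variables are a distribution $P$ on $\mathcal F_n\times[k]$ and functions $G(\varphi,a,\sigma):\Theta\to\mathbb R$. Under outcome $x$, the importance-weighted estimator built from $G$ has mean
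$$
\bar G_x=\sum_{\varphi,a,\sigma}\Phi(\sigma\mid a,x)\,G(\varphi,a,\sigma).
$$
The problem is
$$
\begin{aligned}
\underset{P,\,G}{\text{minimise}}\quad&\max_{x\in[d]}\ \langle q,\bar G_x\rangle\\
\text{subject to}\quad&\bar G_x(\theta)\ge\sum_{\varphi,a}P(\varphi,a)\big(\langle\theta,g(a,x)\rangle-u_\varphi(\theta)\big)&&\text{for all }x\in[d],\ \theta\in\Theta,\\
&\sum_{\varphi,a,\sigma}\Phi(\sigma\mid a,x)\frac{\|G(\varphi,a,\sigma)\|^2}{P(\varphi,a)}\le V&&\text{for all }x\in[d].
\end{aligned}\tag{3}
$$
Terms with $\Phi(\sigma\mid a,x)=0$ are omitted, as are variables that then never appear. We read $\|G\|^2/0$ as zero if $G=0$ and as infinity otherwise.

The perspective of a squared norm is convex and lower semicontinuous, so the feasible set is convex and compact. It is non-empty because the constant functions $G(\varphi,a,\sigma)\equiv2P(\varphi,a)$ are feasible. Hence the minimum is attained.

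> **Algorithm 1: Tracking a rule**
>
> **input:** horizon $n$, budget $V$, rule $\rho$. Set $\eta=\sqrt{m/(Vn)}$.
>
> **for** $t=1,\dots,n$:
> 1. Compute $Q_t=\nabla\Psi_\eta(\sum_{s<t}z_s)$ and $r_t(\varphi)=\rho(\varphi_1,\dots,\varphi_{t-1},\varphi)$ for $\varphi\in\mathcal F_n$.
> 2. Solve (3) with $q=Q_t$ and $r=r_t$ to obtain $P_t$ and $G_t$.
> 3. Draw $(\varphi_t,A_t)\sim P_t$, play $A_t$ and observe $\sigma_t$.
> 4. Set $z_t=G_t(\varphi_t,A_t,\sigma_t)/P_t(\varphi_t,A_t)$.

The algorithm has finitely many possible histories, so $\rho$ need not be measurable. Let $K_t=K(r_t(\varphi_t),\varphi_t)$ and define the *tracking error*
$$
R=\max_{N\le n}\ \operatorname{dist}\Big(\sum_{t=1}^Ng(A_t,x_t),\ \sum_{t=1}^NK_t\Big).
$$

**Theorem 5.** *Suppose that the value of (3) is at most $b\ge0$ in every round. Then, against any adversary, Algorithm 1 satisfies*
$$
\mathbb E[R]\le2+2nb+60\sqrt{mVn}.
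$$

*Proof.* Let $w_t(\theta)=\langle\theta,g(A_t,x_t)\rangle-\max_{y\in K_t}\langle\theta,y\rangle$. This function is positively homogeneous and $2$-Lipschitz, so $\|w_t\|\le2$. The sets $K_t$ are convex and support functions are additive. Hence, for $N\le n$,
$$
\operatorname{dist}\Big(\sum_{t=1}^Ng(A_t,x_t),\sum_{t=1}^NK_t\Big)=2\max_{|\theta|\le1/2}\sum_{t=1}^Nw_t(\theta)\le2+2\max_{\theta\in\Theta}\sum_{t=1}^Nw_t(\theta),\tag{4}
$$
where the inequality uses $2n\cdot2^{-L-1}\le1$.

Let $\mathcal H_t$ be generated by $x_t$ and everything that happened before round $t$. The two constraints and the objective of (3) give
$$
\mathbb E_t[w_t-z_t]\le0,\qquad\mathbb E_t\|z_t\|^2\le V,\qquad\mathbb E_t\langle Q_t,z_t\rangle\le b.
$$
Put $\xi_t=w_t-z_t-\mathbb E_t[w_t-z_t]$. Then $w_t\le z_t+\xi_t$ on $\Theta$, $\mathbb E_t[\xi_t]=0$, and
$$
\mathbb E_t\|\xi_t\|^2\le4(2+\sqrt V)^2\le16V.
$$
Apply Lemma 4 to $(z_t)$ with parameters $(V,b)$. Apply it again to $(\xi_t)$ with parameters $(16V,0)$, which is allowed because the weights associated with $(\xi_t)$ in round $t$ are $\mathcal H_t$-measurable. Adding the two bounds gives
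$$
\mathbb E\Big[\max_{N\le n}\max_{\theta\in\Theta}\sum_{t=1}^Nw_t(\theta)\Big]\le nb+30\sqrt{mVn}.
$$
Substitute this into (4). ∎

**Applications.** Table 2 lists the bounds on the value of (3) proved in Sections 5 and 6. In both rows $\gamma\in(0,1]$.

| Condition | Budget $V$ | Value $b$ | Ref. | Bound on $\mathbb E[R]$ |
|---|---|---|---|---|
| None | $(\beta+3)^2k^2/\gamma$ | $2\gamma+1/n$ | Prop. 7 | $68\,\kappa^{1/3}n^{2/3}$ |
| Every response puts mass at least $\gamma$ on revealing actions | $(\beta\tau+2)^2/\gamma$ | $1/n$ | Prop. 8 | $62(\beta\tau+2)\sqrt{mn/\gamma}$ |

*Table 2: The value of (3) and the resulting tracking error.*

In the first row, Theorem 5 gives $4+4\gamma n+60\sqrt{\kappa n/\gamma}$, and we take $\gamma=\min\{1,(\kappa/n)^{1/3}\}$. This yields the entry when $n\ge\kappa$. When $n<\kappa$ it follows from $R\le2n$. The entry in the second row is immediate from Theorem 5.

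## 4 Removing the horizon

An average of points in a non-convex target may lie outside it, so the policy cannot simply be restarted. We restart the weights and let the rule keep its history.

*Proof of Theorem 1.* For (c), Lemma 2 supplies a rule that is safe at time $n$. Running Algorithm 1 with this rule gives $\Delta_n\le R/n$, and Table 2 applies.

For (a) and (b), let $\rho$ be safe at all times. Epoch $j\ge0$ consists of rounds $2^j,\dots,2^{j+1}-1$. In this epoch, run Algorithm 1 with horizon $2^j$ and the rule
$$
(\varphi_1',\dots,\varphi_t')\mapsto\rho(\varphi_1,\dots,\varphi_{2^j-1},\varphi_1',\dots,\varphi_t'),
$$
where $\varphi_1,\dots,\varphi_{2^j-1}$ are the earlier forecasts. Let $R_j$ be the tracking error of the epoch. Applying Table 2 conditionally on the past gives $\mathbb E[R_j]\le C2^{\zeta j}$, where
$$
(C,\zeta)=(68\kappa^{1/3},\,2/3)\ \text{ in (a)},\qquad(C,\zeta)=(62(\beta\tau+2)\sqrt m,\,1/2)\ \text{ in (b)}.
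$$

Safety means that $\sum_{t\le N}K_t\subseteq\{Ny:y\in\mathcal C\}$ for every $N$. Distance is subadditive under Minkowski sums, so $N\Delta_N\le\sum_{j:2^j\le N}R_j$. It follows that
$$
\mathbb E\Big[\sup_{N\ge n}\Delta_N\Big]\le\sum_{j\ge0}\frac{C2^{\zeta j}}{\max\{n,2^j\}}\le Cn^{\zeta-1}\Big(\frac1{1-2^{-\zeta}}+\frac1{1-2^{\zeta-1}}\Big).
$$
The last factor is at most $8$ for $\zeta=2/3$ and at most $7$ for $\zeta=1/2$. ∎

This proof uses approachability only to obtain a safe rule. Together with Lemma 2, it therefore gives a characterisation.

**Corollary 6.** *A closed set is approachable if and only if some rule is safe at all times. Moreover, $\Delta_n^*\to0$ if and only if for each $n$ some rule is safe at time $n$.*

## 5 General games

We build one feasible point of (3) for each forecast. Its objective is small on average whenever the forecast is correct. The minimax theorem then gives a mixture that works for every outcome.

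**Proposition 7.** *Let $\gamma\in(0,1]$ and $V=(\beta+3)^2k^2/\gamma$. For all $q$ and $r$, the value of (3) is at most $2\gamma+1/n$.*

*Proof.* For $\varphi\in\mathcal F_n$, define
$$
\Lambda_\varphi(\theta)=\lambda_\varphi\Big(\big(\langle\theta,g(r(\varphi),x)\rangle\big)_{x\in[d]}\Big).
$$
By Lemma 3,
$$
(\Phi^\top\Lambda_\varphi(\theta))_x\ge\langle\theta,g(r(\varphi),x)\rangle,\qquad\langle\Lambda_\varphi(\theta),\varphi\rangle=u_\varphi(\theta),\qquad\|\Lambda_\varphi(\cdot)_{a\sigma}\|\le\beta.\tag{5}
$$
Let $p_a=(1-\gamma)r(\varphi)_a+\gamma/k$. Define a pair $(P^\varphi,G^\varphi)$, vanishing at all other forecasts, by
$$
P^\varphi(\varphi,a)=p_a,\qquad G^\varphi(\varphi,a,\sigma)(\theta)=\Lambda_\varphi(\theta)_{a\sigma}+p_a\big(2\gamma-u_\varphi(\theta)\big).
$$

Since $|g(p,x)-g(r(\varphi),x)|\le2\gamma$ and $|\theta|\le1$, the first part of (5) gives
$$
\bar G^\varphi_x(\theta)=(\Phi^\top\Lambda_\varphi(\theta))_x+2\gamma-u_\varphi(\theta)\ge\langle\theta,g(p,x)\rangle-u_\varphi(\theta).
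$$
This is the first constraint. Next, $\|G^\varphi(\varphi,a,\sigma)\|\le\beta+3$, so the left-hand side of the second constraint is at most $\sum_a(\beta+3)^2/p_a\le V$. Thus $(P^\varphi,G^\varphi)$ is feasible, and by convexity so is any mixture of these pairs.

Letting $\mu$ range over distributions on $\mathcal F_n$, the minimax theorem shows that the value of (3) is at most
$$
\min_\mu\max_{x\in[d]}\sum_\varphi\mu(\varphi)\langle q,\bar G^\varphi_x\rangle=\max_{\nu\in\mathcal D}\min_{\varphi\in\mathcal F_n}\sum_x\nu_x\langle q,\bar G_x^\varphi\rangle.\tag{6}
$$
Given $\nu$, choose $\varphi\in\mathcal F_n$ with $\|\Phi\nu-\varphi\|_1\le1/(\beta n)$. By the last two parts of (5), for every $\theta\in\Theta$,
$$
\sum_x\nu_x\bar G^\varphi_x(\theta)=\langle\Lambda_\varphi(\theta),\Phi\nu-\varphi\rangle+2\gamma\le\frac1n+2\gamma.\tag{7}
$$
Averaging over $\theta\sim q$ bounds the right-hand side of (6). ∎

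## 6 Games with revealing actions

No extra exploration is needed if the responses already use revealing actions.

**Proposition 8.** *Suppose that each $r(\varphi)$ puts mass at least $\gamma>0$ on revealing actions, and let $V=(\beta\tau+2)^2/\gamma$. For all $q$, the value of (3) is at most $1/n$.*

*Proof.* Fix $\varphi\in\mathcal F_n$, let $p=r(\varphi)$, and let $\omega\ge\gamma$ be the mass of $p$ on revealing actions. Set $T_a=0$ for the other actions. With $\Lambda_\varphi$ as above, take
$$
P^\varphi(\varphi,a)=p_a,\qquad G^\varphi(\varphi,a,\sigma)(\theta)=p_a\Big(\frac{(T_a^\top\Lambda_\varphi(\theta))_\sigma}{\omega}-u_\varphi(\theta)\Big).
$$
Since $T_a\Phi_a=\Phi$ for revealing $a$, we have $\bar G^\varphi_x(\theta)=(\Phi^\top\Lambda_\varphi(\theta))_x-u_\varphi(\theta)$. The first constraint follows from (5). The left-hand side of the second is at most
$$
\omega(\beta\tau/\omega+1)^2+1-\omega\le(\beta\tau+1)^2/\omega\le V.
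$$
Now (6) and (7) apply without the term $2\gamma$. ∎

We use this to determine the exact rate for a family of convex targets. The game is a version of label efficient prediction, and the lower bound follows the argument of Cesa-Bianchi et al. [2006].

Outcomes are $x\in\{-1,1\}$. An action is a pair $(i,j)\in\{-1,1\}\times\{0,1\}$, consisting of a guess and a decision whether to look. The signal is $jx$ and the payoff is $(x,ix,j)$. We omit the normalisation by $\sqrt3$, which affects only constants. For $\alpha\ge1$, let
$$
f(y)=|y_1|-y_2+|y_3|^\alpha,\qquad\mathcal C_\alpha=\{y\in\mathbb R^3:f(y)\le0\}.
$$

**Proposition 9.** *The convex set $\mathcal C_\alpha$ is approachable, and $\Delta^*_n$ is of exact order $n^{-\alpha/(2\alpha+1)}$.*

*Proof.* A flag determines the mean $s$ of the outcome. Consider the rule that guesses the sign of the latest $s$ and looks with probability $\gamma$. Its set of consistent payoffs is $\{(s,|s|,\gamma)\}$. By convexity, $f\le\gamma^\alpha$ at any average of such points. Raising the second coordinate shows that these averages are within $\gamma^\alpha$ of $\mathcal C_\alpha$.

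With $\gamma=0$ the rule is safe at all times, which proves approachability. From now on let $\gamma=n^{-1/(2\alpha+1)}$. The second row of Table 2 gives
$$
\Delta_n^*\le\gamma^\alpha+O\big((n\gamma)^{-1/2}\big)=O(\gamma^\alpha).
$$

For the lower bound, fix a policy and let $\varepsilon=\gamma^\alpha/4$. Write $\mathbb E_\pm$ for expectation when the outcomes are independent with mean $\pm\varepsilon$. Let $I$ be the average guess, $J$ the fraction of rounds in which the learner looks, and $v$ the total variation distance between the two laws of the actions and signals. By Jensen's inequality,
$$
\mathbb E_\pm[f(\bar g_n)]\ge\varepsilon\mp\varepsilon\,\mathbb E_\pm[I]+(\mathbb E_\pm[J])^\alpha.
$$
Since $\mathbb E_+[I]-\mathbb E_-[I]\le2v$,
$$
\mathbb E_+[f(\bar g_n)]+\mathbb E_-[f(\bar g_n)]\ge2\varepsilon(1-v)+(\mathbb E_+[J])^\alpha.
$$

If $\mathbb E_+[J]\ge\gamma$, the right-hand side is at least $\gamma^\alpha$. Otherwise the relative entropy between the two laws is
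$$
n\,\mathbb E_+[J]\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4n\gamma\varepsilon^2=\frac14.
$$
Pinsker's inequality then gives $v\le1/2$, so the right-hand side is at least $\varepsilon$. In both cases one of the two expectations is at least $\gamma^\alpha/8$.

Finally, $f$ is $(2+\alpha)$-Lipschitz on $\{|y_3|\le1\}$, and clipping $y_3$ to $[-1,1]$ maps $\mathcal C_\alpha$ into itself. Hence $f(\bar g_n)\le(2+\alpha)\Delta_n$, and $\Delta_n^*\ge\gamma^\alpha/(16+8\alpha)$. ∎

## 7 Discussion

The shape of an approachable target never forces a rate slower than $n^{-1/3}$. The target enters only through the rule, and the cost of tracking is bounded uniformly over rules.

**Lower bounds.** Proposition 9 with $\alpha=1$ shows that the exponent in Theorem 1(a) is optimal. For (b), keep only the actions that look, delete the third coordinate and use the target $\{|y_1|\le y_2\}$. Guessing the sign of the mean is a safe rule. Under fair coin flips, $|y_1|-y_2$ evaluated at $\bar g_n$ has expectation of order $n^{-1/2}$ for every policy.

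**Game-dependent constants.** Tracking takes place in the span of the payoffs, so $m$ can be replaced by $\min\{m,kd\}$. With deterministic signals, the Gram matrix of a basis has determinant at least one and trace at most $kd$. Its smallest eigenvalue is then at least $(kd)^{1-d}$, which gives $\beta\le(kd)^{d/2}$. In that case the constant in (1) is bounded in terms of $k$ and $d$ alone.

**Computation.** For a convex target, evaluating a safe rule is a convex feasibility problem: find $p$ with $g(p,\nu)\in\mathcal C$ at every vertex $\nu$ of $\{\nu\in\mathcal D:\Phi\nu=\varphi\}$. For a fixed game, (3) has size polynomial in $n$, although the degree grows with $m$ and $d$. For non-convex targets the rule comes from compactness, and we make no claim about computing it.

**Classification.** Proposition 9 rules out a finite list of rates for convex targets. Theorem 1 settles the worst case, but does not give the exact rate of each individual target. It would be interesting to know how much of that rate is captured by the value of (3).

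## A Lipschitz estimation functions

*Proof of Lemma 3.* Every column of $\Phi$ sums to $k$, so $\nu\ge0$ and $\Phi\nu=\varphi$ imply $\nu\in\mathcal D$. Consider the dual pair of linear programs
$$
\max\{\langle c,\nu\rangle:\nu\ge0,\ \Phi\nu=\varphi\}=\min\{\langle\lambda,\varphi\rangle:\lambda\in W,\ \Phi^\top\lambda\ge c\}.
$$
The primal is feasible and bounded, so both optima are attained. Any dual optimum satisfies (a) and (b). It remains to select one that satisfies (c).

Let $\mathcal B(\varphi)$ be the set of bases whose columns generate a cone containing $\varphi$. For a basis $B$, define the closed convex cone $C_B=\{c:\Phi^\top M_Bc\ge c\}$. We claim that
$$
B\in\mathcal B(\varphi)\text{ and }c\in C_B\quad\Longrightarrow\quad M_Bc\text{ is dual optimal}.\tag{8}
$$
Indeed, $M_Bc$ is dual feasible, and the primal feasible point $\nu$ supported in $B$ satisfies $\langle M_Bc,\varphi\rangle=\langle c,\nu\rangle$.

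Call $\varphi$ *generic* if it lies in no proper subspace of $W$ spanned by columns of $\Phi$. Suppose first that $\varphi$ is generic. For any $c$, take a primal optimal vertex. The columns in its support are linearly independent, and they span $W$ by genericity. The support is therefore a basis $B\in\mathcal B(\varphi)$. By complementary slackness, every dual optimum equals $M_Bc$.

So the dual optimum is unique, and we call it $\lambda_\varphi(c)$. The same argument shows that the cones $C_B$ with $B\in\mathcal B(\varphi)$ cover $\mathbb R^d$. By (8), $\lambda_\varphi=M_B$ on each of them. Every line segment thus splits into finitely many closed pieces on which $\lambda_\varphi$ agrees with a linear map of norm at most $\beta$. This proves (c).

Now let $\varphi$ be arbitrary. Since $\mathcal F$ is convex and spans $W$, each proper subspace of $W$ meets it in a relatively nowhere dense set. Hence there are generic flags $\varphi_i\to\varphi$. After passing to a subsequence, $\mathcal B(\varphi_i)$ does not depend on $i$. Finitely generated cones are closed, so $\mathcal B(\varphi_1)\subseteq\mathcal B(\varphi)$. By (8), $\lambda_{\varphi_1}(c)$ is then dual optimal for $\varphi$ for every $c$. Take $\lambda_\varphi=\lambda_{\varphi_1}$. ∎

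## B Chained exponential weights

*Proof of Lemma 4.* Level $l$ of the recursion falls short of a maximum by at most $\log|S|/(2^l\eta)$. Since $\log|S|\le2m$,
$$
\Psi_\eta(0)=0,\qquad\max_{\theta\in\Theta} h(\theta)\le\Psi_\eta(h)+2m/\eta.\tag{9}
$$

Next apply the recursion to $h+yz$, and use primes for derivatives in $y\in\mathbb R$. For a word $v\in S^{l-1}$, let $\mu$ be the distribution on $S$ proportional to $\exp(2^l\eta\,h_l(v,s))$. Then
$$
h_{l-1}'(v)=\mathbb E_{s\sim\mu}[h_l'(v,s)],\qquad h_{l-1}''(v)=\mathbb E_{s\sim\mu}[h_l''(v,s)]+2^l\eta\operatorname{Var}_{s\sim\mu}\big(h_l'(v,s)\big).
$$
By the first identity, each $h_l'(v,s)$ is an average of values of $z$ at points represented by words beginning with $v$. These points form a set of diameter at most $2^{2-l}$, so the variance is at most $4^{1-l}\|z\|^2$. Since $h_L''=0$,
$$
h_0''\le\sum_{l=1}^L2^l\eta\,4^{1-l}\|z\|^2\le4\eta\|z\|^2.
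$$
Taylor's theorem now gives
$$
\Psi_\eta(h+z)\le\Psi_\eta(h)+\langle\nabla\Psi_\eta(h),z\rangle+2\eta\|z\|^2.
$$
Summing over rounds and using (9), for every $N\le n$,
$$
\max_{\theta\in\Theta}\sum_{t=1}^Nz_t(\theta)\le\sum_{t=1}^N\langle Q_t,z_t\rangle+\frac{2m}\eta+2\eta\sum_{t=1}^n\|z_t\|^2.
$$

The last two terms have total expectation at most $4\sqrt{mVn}$. The first is at most $nb$ plus a martingale whose increments have conditional variance at most $V$. By Doob's inequality, the running maximum of this martingale has expectation at most $2\sqrt{Vn}$. Adding these bounds proves the lemma. ∎
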